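# Feature Reuse without Similarity: Exact Propagation on Graphs and Hypergraphs in Sub-linear Time per Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing $F$ features along $m$ edges takes $mF$ operations when the features are handled one by one. SCARA lowers the cost of approximate propagation by reusing work among similar features. We show that reuse needs neither similarity nor approximation, and that the messages need not be linear. For every $\varepsilon>0$ there is $\delta>0$ such that $F\ge n^{\varepsilon}$ arbitrary features can be propagated exactly, on any $n$-node graph or any hypergraph of arity three, with $O((m^{1-\delta}+n^{1+\varepsilon})F)$ operations. The same bound holds for every constant arity once $F$ is a sufficiently large polynomial in $n$. Consequently, every constant-degree polynomial system with $n$ inputs, $n$ outputs and $m\ge n^{1+\Omega(1)}$ monomials can be evaluated on polynomially many points at an amortized cost polynomially below $m$. For arity three, the result also accelerates the main kernel of sparse CP tensor decomposition at every polynomial rank. The algorithms are deterministic and assume nothing about the positions of the edges.

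## 1 Introduction

Graph Neural Networks (GNNs) spend much of their time moving feature values along edges. For ordinary graphs, one step multiplies a sparse matrix with $m$ entries by a dense $n\times F$ matrix. Relational and higher-order models go further and multiply the features of several endpoints before aggregating them [19]. In both cases, the direct algorithm visits each edge once per feature.

A single exact propagation has to read every edge, so a saving can only come from sharing work among features. Liao, Mo, Luo, Li and Yin [1] pursue this idea in SCARA. Their Feature-Reuse procedure splits a feature into a combination of base features and a residue, and propagates only the residue afresh. This raises the question of whether features can share work on *every* input.

**What Earlier Methods Leave Open.** Feature-Reuse has no gain in the worst case, and the bound $O(F\sqrt{m\log n}/\lambda)$ of SCARA exceeds $mF$ once the error $\lambda$ drops below $m^{-1/2}$. Recent algebraic algorithms [3, 4, 5] are exact, but they help only when $mF$ is close to $n^2$ or larger. The refutations of the hyperclique hypothesis [6, 7, 8] treat products of many factors, but on one highly structured edge set. None of these results beats $mF$ on an arbitrary hypergraph with, say, $n^{1.1}$ edges.

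**Table 1.** Cost of propagating $F$ features. The SCARA row covers the whole PageRank series up to error $\lambda$. All other rows cover one exact step.

| Method | Arity | Features | Operations |
|---|---|---|---|
| Direct | any | any | $O(mF)$ |
| SCARA [1] | 2 | any | $O(F\sqrt{m\log n}/\lambda)$ |
| Dense multiplication [10] | 2 | $F\ge n^{C}$ | $O(n^{1+\varepsilon}F)$ |
| Thin products [3] | 2 | $F\le n^{1/18}$ | $O(n^2/F^{0.063}+mF^{0.437})$ |
| Lifted thin products [5] | 2 | $F\le\sqrt n$ | $O(n^{1.9998}+mn^{0.4998})$ |
| **Feature-Overlay** | 2, 3 | $F\ge n^{\varepsilon}$ | $O((m^{1-\delta}+n^{1+\varepsilon})F)$ |
| **Feature-Interleave** | any constant | $F\ge n^{C}$ | $O((m^{1-\delta}+n^{1+\varepsilon})F)$ |

**Our Contributions.** We prove the last two rows of Table 1, stated formally as Theorem 1. They beat $mF$ by a polynomial factor whenever the average degree is a positive power of $n$.

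- **Feature-Overlay** handles linear and quadratic messages with as few as $n^{\varepsilon}$ features. It superimposes the features of all nodes in tables of near-linear size, so that one product of table entries serves many edges.
- **Feature-Interleave** handles messages of any constant degree. It is a mass-production theorem for all sparse polynomial systems, and it contains the failure of the hyperclique hypothesis as a special case.
- We derive faster algorithms for high-precision feature PageRank, relational message passing and sparse tensor decomposition.

The results are asymptotic. The constant $\delta$ is extremely small, and we make no claim of a practical speed-up.

**Paper Organization.** Section 2 fixes the model and discusses earlier work. Section 3 develops and analyzes the two algorithms. Section 4 gives applications, and Section 5 states what remains open.

## 2 Preliminaries and Related Works

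**Notations.** A hypergraph of arity $h$ has nodes $[n]$, a set $E\subseteq[n]^h$ of $m$ edges $e=(e_1,\dots,e_h)$, and weights $a_e$. Directed graphs have $h=2$. Given $n\times F$ feature matrices $X_1,\dots,X_h$, define the *propagation* $P$ and the *edge scores* $\theta_e$ by

$$P(u,f)=\sum_{e:\,e_1=u}a_e\prod_{i=2}^hX_i(e_i,f),\qquad \theta_e=\sum_{f=1}^F\prod_{i=1}^hX_i(e_i,f).$$

They are the partial derivatives, with respect to $X_1(u,f)$ and $a_e$, of

$$\Psi=\sum_{e\in E}a_e\sum_{f=1}^F\prod_{i=1}^hX_i(e_i,f).\tag{1}$$

We count the gates of arithmetic circuits with operations $+,-,\times$ and rational constants. Hidden constants may depend on fixed parameters such as $h$ and $\varepsilon$, and $\tilde O$ hides logarithmic factors.

**Two Tools.** We use the following published results.

**Fact 1 (Lotti and Romani [10]).** *For every $\tau\in(0,1]$ there is an integer $K$ such that a $g\times g$ matrix can be multiplied by a $g\times g^K$ matrix in $O(g^{K+1+\tau})$ operations, by recursing on one fixed bilinear algorithm over $\mathbb Q$. Hence a $g\times g$ matrix can be applied to $M$ vectors in $O(Mg^{1+\tau}+g^{K+2})$ operations.*

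**Fact 2 (Baur and Strassen [11]).** *A circuit for a polynomial can be converted in linear time into a circuit for all its first partial derivatives, with a constant-factor increase in size.*

By Fact 2, it suffices to compute $\Psi$.

**Approximate Propagation.** SCARA [1] combines local pushes with random walks. Wei, Wen and Yang [2] obtain $\tilde O(\sqrt m/\lambda)$ time per source on directed graphs, and better bounds on undirected graphs. These running times grow polynomially in $1/\lambda$.

**Exact Linear Propagation.** Alman and Vassilevska Williams [3] compute selected entries of a thin matrix product, which are edge scores for $h=2$. Propagation follows by transposition. Building on an identity of Schönhage [12], they write each entry as shared products plus a small private correction. Karingula and Lovett [4] simplify the construction, and Alman, Nogler and Vassilevska Williams [5] extend it to $F\approx\sqrt n$. We adopt the shared-plus-private viewpoint of [3], and the summation of shared products over feature blocks from [5]. Our encoding is different: it has near-linear size and supports three factors.

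**Higher Arity.** Fischer [6], Alman, Li, Pant, Pratt and Williams [7], and Chan, Itakura, Ma and Yu [8] evaluate the hyperclique polynomial faster than brute force; see also [9]. In that polynomial the monomials form a grid, and each factor is constant along one axis. We remove the need for a grid. Our induction on the arity parallels the one in [6], and we claim no novelty for the grid case.

**Other Methods.** Lemma 1 uses points on a sphere, as in Behrend's construction [13]. Confining unwanted terms to a small subspace is known as interference alignment in private information retrieval [16]. Equation (7) follows Pan's trilinear aggregation [14], and Lemma 4 is a variant of Nisan–Wigderson designs [15]. The classical mass-production theorem of Uhlig [17] gives savings for Boolean functions of nearly maximal circuit complexity.

## 3 The Reuse Framework

### 3.1 Overview

Feature-Overlay encodes each feature matrix in a *base table* with about $n^{1+\varepsilon}$ entries per block of features. Every edge and feature is assigned an address, the same for all three tables. The values read by an edge agree with the true features up to a *residue* in a small subspace. Products of base values are computed once per address. Terms with one residue are short inner products. Terms with two residues are small bilinear forms, each shared by many edges, so Fact 1 applies to them.

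Feature-Interleave places many copies of the problem on one Boolean cube, adds their inputs, and multiplies once. The placement makes each unwanted cross term a simpler instance of the same problem.

### 3.2 Base Encoding

We first give the nodes labels that move interference into a small set of frequencies. A translation alone cannot shrink a set. We therefore switch a label off wherever it would cause a frequency to wrap around.

**Lemma 1.** *For every $\varepsilon>0$ there are $\beta\in(0,1)$, integers $d,\ell$ and a power of two $q$ with the following property. For all large $\nu$, one can construct in time $\nu^{O(1)}$:*

- *groups $H=(\mathbb Z_q^{d+1})^s$ and $\Gamma=(\mathbb Z_q^{\ell})^s$, whose elements consist of $s$ columns, and a set $J\subseteq\Gamma$;*
- *for each $u\in[\nu]$, an element $\xi_u\in H$ and a linear map $\rho_u:H\to\Gamma$ that acts column by column;*
- *for each $\phi\in\Gamma$, a set of active columns.*

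*Write $y|_\phi$ for $y$ with the columns that are inactive for $\phi$ set to zero. Then*

$$|H||\Gamma|^9\le\nu^{1+\varepsilon},\qquad |\Gamma|^3\le\nu^{\varepsilon},\qquad |J|\le\nu^{-\beta}|\Gamma|,$$

*and*

$$\phi+(\rho_u-\rho_v)(\xi_v|_\phi)\in J\qquad\text{whenever }u\ne v\text{ and }\phi\notin J.\tag{2}$$

*Proof.* Let $\ell>4$ and $R\geq 2$ be constants to be chosen, and put $d=\ell^2$. By pigeonhole, some $\mathcal S\subseteq\{0,\dots,R-1\}^d$ of size at least $R^{d-2}/d$ consists of vectors of equal Euclidean norm. Put $\Delta=dR^2(2R)^{\ell-1}$, and let $q$ be the least power of two with $q\ge2\ell^2\Delta$.

*One column.* For $a=(a_1,\dots,a_\ell)\in\mathcal S^\ell$ and $j\in[\ell]$, define a vector in $\mathbb Z^{d+1}$ and a linear functional on $\mathbb Z^{d+1}$ by

$$\xi(a)=\Big(\sum_{k=1}^{\ell}(2R)^{\ell-k}a_k,\ 1\Big),\qquad \rho_{a,j}(y,y_0)=\Big\langle a_j,\ y-y_0\sum_{k<j}(2R)^{\ell-k}a_k\Big\rangle.$$

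Suppose that $a_k=a'_k$ for all $k<j$, and let $w=a'_j-a_j$. Then

$$(\rho_{a',j}-\rho_{a,j})(\xi(a'))=\sum_{k\ge j}(2R)^{\ell-k}\langle w,a'_k\rangle.\tag{3}$$

This vanishes if $w=0$. Otherwise, equality of norms gives $\langle w,a'_j\rangle=\|w\|_2^2/2$. Since $w$ is integral, $|\langle w,a'_k\rangle|\le(R-1)\|w\|_2^2$ for every $k$. The terms with $k>j$ therefore have total absolute value at most

$$\frac{R-1}{2R-1}(2R)^{\ell-j}\|w\|_2^2,$$

which is smaller than the term with $k=j$. So for $w\ne0$, expression (3) is an integer in $[1,\Delta]$.

*Labels.* A greedy choice gives a code $\mathcal C\subseteq\mathcal S^s$ with Hamming distance at least $4s/\ell$ and size at least $2^{-s}|\mathcal S|^{s-4s/\ell}$. Thus $|\mathcal C|^\ell\ge\Lambda^s$, where $\Lambda=2^{-\ell}|\mathcal S|^{\ell-4}$.

Take $s=\lceil\log_\Lambda\nu\rceil$, and label the nodes by distinct $\ell\times s$ arrays whose rows lie in $\mathcal C$. Each column of a label belongs to $\mathcal S^\ell$. Define $\xi_u$ and $\rho_u$ by applying the one-column construction to each column of the label of $u$, modulo $q$.

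As $R\to\infty$, we have $q=R^{\ell+1+o(1)}$ and $\Lambda\ge R^{(\ell-4)(\ell^2-2)-o(1)}$. Choosing first $\ell$ and then $R$ large gives

$$q^{d+1+9\ell}\le\Lambda^{1+\varepsilon/2},\qquad q^{3\ell}\le\Lambda^{\varepsilon/2}.$$

The first two size bounds follow for large $\nu$.

*The set $J$.* Regard $\phi\in\Gamma$ as an $\ell\times s$ array over $\{0,\dots,q-1\}$. A column is active if all its entries are at least $\Delta$. Call $\phi$ *typical* if it has at most $s/\ell$ inactive columns and every row sum is within $s/\ell$ of $s(q-1)/2$. Let $J$ consist of the arrays that are not typical.

A uniformly random column is inactive with probability at most $\ell\Delta/q\le1/(2\ell)$. Hoeffding's inequality gives

$$|J|/|\Gamma|\le e^{-s/(2\ell^2)}+2\ell\,e^{-2s/(\ell q)^2}.$$

Since $s=\Theta(\log\nu)$, this is at most $\nu^{-\beta}$ for a constant $\beta>0$.

*Separation.* Let $\phi$ be typical, and let $j$ be the first row in which the labels of $u$ and $v$ differ. By (3), adding $(\rho_u-\rho_v)(\xi_v|_\phi)$ lowers each active entry of row $j$ by an integer in $[0,\Delta]$, and leaves the other entries of that row unchanged. No entry of the row wraps around modulo $q$.

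The two labels differ in at least $4s/\ell$ positions of row $j$, and at least $3s/\ell$ of these are active. Each such entry decreases by at least one. The new row sum is at most $s(q-1)/2-2s/\ell$, which proves (2). ∎

Let $\zeta$ be a primitive $q$-th root of unity. Arithmetic in $\mathbb K=\mathbb Q(\zeta)$ has constant overhead over $\mathbb Q$, so we may compute in $\mathbb K$.

**Lemma 2.** *For every $\varepsilon>0$ there is $\beta\in(0,1)$ such that, for all large $\nu$, one can construct in time $\nu^{O(1)}$ sets $T,T',Z$ with*

$$|T|\le\nu^\varepsilon,\qquad |T'|\le\nu^{-\beta}|T|,\qquad |Z|\le\nu^{1+\varepsilon},$$

*an address map $z:[\nu]^3\times T\to Z$, and linear maps*

$$G_i:\mathbb K^{[\nu]\times T}\to\mathbb K^Z,\qquad C_{i,\eta}:\mathbb K^{[\nu]\times T}\to\mathbb K^{T'},\qquad U_i:\mathbb K^{T'}\to\mathbb K^T$$

*for $i\in[3]$ and $\eta\in[\nu]^3$. Their entries lie in $\mathbb Z[\frac12,\zeta]$, and for every array $x$ and every $t\in T$,*

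$$x(\eta_i,t)=(G_ix)(z(\eta,t))+(U_iC_{i,\eta}x)(t).\tag{4}$$

*Proof.* Take the objects of Lemma 1. Set $T=\Gamma^3$, $T'=J\times\Gamma^2$ and $Z=H\times\Gamma^3\times\Gamma^6$. The size bounds are immediate. Define

$$z(\eta,t)=\Big(\sum_{k=1}^3\rho_{\eta_k}^{\top}t_k,\ \ t,\ \ (\rho_{\eta_k}\xi_{\eta_i})_{k\ne i}\Big),$$

where the last component ranges over the six ordered pairs $(k,i)$ of distinct indices.

Expand each row of $x$ in characters, as $x(v,t)=\sum_{\phi\in\Gamma^3}\hat x(v,\phi)\zeta^{\langle\phi,t\rangle}$. Define

$$(G_ix)(y,t,\kappa)=\sum_{v\in[\nu]}\ \sum_{\phi:\,\phi_i\notin J}\hat x(v,\phi)\,\zeta^{\chi},$$

where, with $\xi=\xi_v|_{\phi_i}$,

$$\chi=\langle\phi,t\rangle+\langle\xi,y\rangle-\langle\rho_v\xi,t_i\rangle-\sum_{k\ne i}\big\langle\kappa_{ki}|_{\phi_i},\,t_k\big\rangle.$$

The maps $\rho_u$ act column by column, so they commute with zeroing columns. At the address $z(\eta,t)$ we therefore have

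$$\chi=\big\langle\phi_i+(\rho_{\eta_i}-\rho_v)\xi,\ t_i\big\rangle+\sum_{k\ne i}\big\langle\phi_k+\rho_{\eta_k}(\xi-\xi_{\eta_i}|_{\phi_i}),\ t_k\big\rangle.$$

If $v=\eta_i$, this equals $\langle\phi,t\rangle$. These terms reproduce $x(\eta_i,\cdot)$, except for its frequencies with $\phi_i\in J$. If $v\ne\eta_i$, then by (2), $\zeta^\chi$ is a character of $t$ whose $i$-th frequency lies in $J$.

Hence $x(\eta_i,\cdot)-(G_ix)(z(\eta,\cdot))$ is a combination of the $|T'|$ characters whose $i$-th frequency lies in $J$. Let these characters be the columns of $U_i$, and let $C_{i,\eta}x$ list the coefficients. The Fourier transform divides only by powers of $q$, which gives the claim about the entries. ∎

### 3.3 Feature-Overlay

We split each node identifier into $c$ chunks and apply Lemma 2 to each chunk. The constant $c$ is chosen last. This makes any work polynomial in the chunk range affordable for each table entry.

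> **Algorithm 1: Feature-Overlay**
>
> 1. Divide the features into blocks indexed by $T^c$.
> 2. For each block, build the base tables $B_i$ and the residue tables $R_{i,l}$.
> 3. Add the entrywise products $B_1B_2B_3$ over all blocks, and read the sum at the addresses of each edge.
> 4. Evaluate the terms with one residue as short inner products.
> 5. Group the terms with two residues by their coefficient matrix, and apply Fact 1 to each group.

**Lemma 3.** *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that, for $h=3$ and $F\ge n^\varepsilon$, the form $\Psi$ can be computed in $O((mn^{-\delta}+n^{1+\varepsilon})F)$ operations.*

*Proof.* Apply Lemma 2 with $\varepsilon/2$, and take $K$ from Fact 1 with $\tau=\beta/4$. For a constant $c\ge2$, put $\nu=\lceil n^{1/c}\rceil$ and embed the nodes in $[\nu]^c$. An edge $e$ then determines triples $\eta^1,\dots,\eta^c\in[\nu]^3$, one for each chunk.

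A feature block has $k=|T|^c=O(n^{\varepsilon/2})$ features. After padding with zeros, there are $O(F/k)$ blocks. Within one block, $X_i$ is an element of $(\mathbb K^{[\nu]\times T})^{\otimes c}$.

Call a cost *small* if it is $O(\nu^{(1+\varepsilon/2)c+A})$, where $A$ may depend on $\varepsilon$ but not on $c$. Only finitely many such exponents $A$ occur below. For a large enough $c$, every small cost is $O(n^{1+\varepsilon})$.

*Tables.* Let $C_i$ be the matrix obtained by stacking $C_{i,\eta}$ over all $\eta$. For each block compute

$$B_i=G_i^{\otimes c}X_i,\qquad R_{i,l}=\big(I^{\otimes(l-1)}\otimes C_i\otimes G_i^{\otimes(c-l)}\big)X_i\quad(l\in[c]).$$

Applying the Kronecker factors one at a time, as dense matrices, has small cost.

For $t\in T^c$, put $z(e,t)=(z(\eta^l,t_l))_{l\in[c]}$ and

$$x_i^e(t)=X_i(e_i,t),\qquad b_i^e(t)=B_i(z(e,t)).$$

Fix $i$ and $e$. Let $\mathsf A_l$ be the map $x\mapsto x(\eta_i^l,\cdot)$, and let $\mathsf B_l$ be the map $x\mapsto(G_ix)(z(\eta^l,\cdot))$. By (4), $\mathsf A_l-\mathsf B_l=U_iC_{i,\eta^l}$. Telescoping gives

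$$\bigotimes_l\mathsf A_l-\bigotimes_l\mathsf B_l=\sum_l\mathsf A_1\otimes\cdots\otimes\mathsf A_{l-1}\otimes U_iC_{i,\eta^l}\otimes\mathsf B_{l+1}\otimes\cdots\otimes\mathsf B_c.$$

Applying this to $X_i$, we obtain

$$x_i^e=b_i^e+r_i^e,\qquad r_i^e=\sum_{l=1}^c r_{i,l}^e,\qquad r_{i,l}^e=\big(I^{\otimes(l-1)}\otimes U_i\otimes I^{\otimes(c-l)}\big)w_{i,l}^e.\tag{5}$$

Here $w_{i,l}^e$ is indexed by $T^{l-1}\times T'\times T^{c-l}$. Each of its entries is already stored in $R_{i,l}$. The address is $(\eta_i^j,t_j)$ in chunks $j<l$, the pair $(\eta^l,t')$ with $t'\in T'$ in chunk $l$, and $z(\eta^j,t_j)$ in chunks $j>l$.

Omitting the superscript $e$, we have the entrywise identity

$$x_1x_2x_3=b_1b_2b_3+(r_1b_2b_3+b_1r_2b_3+b_1b_2r_3)+(r_1b_2r_3+b_1r_2r_3+r_1r_2x_3).\tag{6}$$

The last term contains $x_3=b_3+r_3$, so no term has three residue factors. For every edge, we sum each term over $t$ and over the blocks.

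*No residue.* Add the tables $B_1B_2B_3$ over all blocks. The addresses do not depend on the block, so each edge reads the resulting table $k$ times in total. This has small cost per block, plus $O(mk)=O(mFn^{-\varepsilon/2})$ overall.

*One residue.* Consider $\sum_t r_{i,l}^e(t)B(z(e,t))$, where $B$ is the entrywise product of the other two base tables. Fix all chunks of $t$ other than $t_l$.

The vector $y=(B(z(e,t)))_{t_l\in T}$ depends only on $\eta^l$ and the addresses in the other chunks. There are at most $\nu^3|Z|^{c-1}$ possibilities, and we compute $U_i^\top y$ for all of them at small cost.

By (5), the sum over $t_l$ is now an inner product of length $|T'|$ between stored vectors. The total per block is

$$O(m|T|^{c-1}|T'|)=O(mk\nu^{-\beta}).$$

*Two residues.* Consider $\sum_t r_{i,l}^e(t)\,r_{i',l'}^e(t)\,y^e(t)$, where $y^e$ is $b_1^e$, $b_2^e$ or $x_3^e$. Choose a two-element set $W\subseteq[c]$ containing $l$ and $l'$. A *task* is an edge together with a value of $t$ outside $W$, so there are $m|T|^{c-2}$ tasks.

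On a task, the two residues have the form $Uw$ and $U'w'$. Here $U,U'$ are fixed matrices, and $w,w'$ are stored vectors of length $g=|T||T'|$. If $y$ denotes the restriction of $y^e$ to the task, its contribution is

$$w^\top\big(U^\top\operatorname{diag}(y)\,U'\big)w'.$$

The vector $y$ is determined by a *key*:

- If $y^e$ is a base vector, the key consists of the triples $\eta^j$ for $j\in W$ and the addresses outside $W$. There are at most $\nu^6|Z|^{c-2}$ keys.
- If $y^e=x_3^e$, the key consists of $e_3$ and the value of $t$ outside $W$. There are at most $\nu^c|T|^{c-2}$ keys.

For each key, form the $g\times g$ matrix in parentheses. Apply it, by Fact 1, to the vectors $w'$ of all tasks with that key. Since $g\le\nu^2$ and $K$ does not depend on $c$, forming the matrices and paying $g^{K+2}$ per key has small cost. Also $g^\tau\le\nu^{\beta/2}$, so the remaining cost per block is

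$$O(m|T|^{c-2}g^{1+\tau})=O(mk\nu^{-\beta/2}).$$

Expanding (6) with (5) gives $O(c^2)$ terms. Summing their costs over all blocks gives

$$O\big(mFn^{-\varepsilon/2}+mFn^{-\beta/(2c)}+n^{1+\varepsilon}F\big).$$

This computes every $\theta_e$, and $\Psi=\sum_ea_e\theta_e$. ∎

### 3.4 Feature-Interleave

For higher arity, it is convenient to index the monomials by a Boolean cube.

**Definition 1 (Pattern).** A *pattern* of arity $h$ and dimension $p$ consists of maps $\pi_i:\{0,1\}^p\to V_i$ for $i\in[h]$. Its value on an input $(y_1,\dots,y_h)$, where $y_i$ is a vector indexed by $V_i$, is

$$\sum_{e\in\{0,1\}^p}\prod_{i=1}^hy_i(\pi_i(e)).$$

The pattern is *$\sigma$-redundant* if $|V_i|\le2^{(1-\sigma)p}$ for all $i$. Factor $i$ is *$\sigma$-aligned* if $\pi_i$ ignores some set $D_i$ of at least $\sigma p$ coordinates.

Redundancy says only that variables occur in many monomials. Alignment says that they do so along subcubes. The next lemma places copies of a pattern so that any two overlap little, yet the coordinates ignored by their aligned factors meet.

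**Lemma 4.** *For every $h$ and $\sigma\in(0,1]$ there are constants $S$ and $\sigma'>0$ with the following property. Let $p$ be large, let $0\le g\le h$, and let $D_1,\dots,D_g\subseteq[p]$ have size at least $\sigma p$. In time $2^{O(p)}$ one can find an integer $N$ with $p\le N\le Sp$ and at least $2^{\sigma'p}$ injections $\iota_j:[p]\to[N]$ such that, for $j\ne j'$,*

1. *$|\iota_j([p])\cap\iota_{j'}([p])|\le\sigma p/2$;*
2. *$|\iota_j(D_i)\cap\iota_{j'}(D_{i'})|\ge\sigma'p$ for all $i,i'\le g$.*

*Proof.* Put $S=\lceil16/\sigma\rceil$ and $k=\lfloor\sigma p/(4h^2S)\rfloor$. For each $i\le g$, give the mark $i$ to $hSk$ elements of $D_i$, marking no element twice. This is possible because $h^2Sk\le\sigma p$. Partition $[p]$ into $k$ groups of size at most $2p/k$, each containing $hS$ elements of every mark.

Take $S$ disjoint copies of each group. For every two of these copies and every ordered pair $(i,i')$, identify an $i$-marked element of the first with an $i'$-marked element of the second. There are enough marked elements to use none twice. Thus each copy remains injective, and two copies of a group share exactly $g^2$ elements.

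Let $[N]$ be the resulting set. A word in $[S]^k$ selects one copy of each group, and so defines an injection $[p]\to[N]$.

By the Chernoff bound, a random word agrees with a fixed word in more than $\sigma k/8\ge2k/S$ positions with probability at most $e^{-k/(3S)}$. A greedy search therefore finds at least $e^{k/(3S)}$ words with pairwise agreement at most $\sigma k/8$.

For two such words, the images overlap in at most

$$\frac{\sigma k}{8}\cdot\frac{2p}{k}+h^2k\le\frac{\sigma p}{2}$$

elements. The words differ in at least $k/2$ groups, and each of these groups contributes an element to every intersection in (2). Since $k=\Omega(p)$, a small enough $\sigma'$ works. ∎

> **Algorithm 2: Feature-Interleave**
>
> 1. Place $L$ copies of the pattern on $\{0,1\}^N$ by Lemma 4.
> 2. For each factor, add its $L$ copies. Multiply these sums pointwise and sum over the cube.
> 3. Subtract each cross term, computed recursively after either merging two aligned factors or aligning one more factor.

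**Lemma 5.** *For every $h\ge2$ and $\sigma\in(0,1]$ there are $\delta>0$ and $C$ with the following property. For every $\sigma$-redundant pattern of arity $h$ and dimension $p$, the sum of its values on $M$ arbitrary inputs can be computed in*

$$O\big(M2^{(1-\delta)p}+2^{Cp}\big)$$

*operations.*

*Proof.* Let $\mathcal P(h,g)$ be the statement, for all $\sigma$, restricted to patterns with at least $g$ factors that are $\sigma$-aligned. We need $\mathcal P(h,0)$. We use induction upward on $h$ and, for each $h$, downward on $g$. We may assume that $p$ is large.

For $h=2$, the value is $y_1^\top Ay_2$ for a fixed matrix $A$ with at most $2^{(1-\sigma)p}$ rows and columns. Fact 1 with $\tau=\sigma/2$ proves the claim.

Now let $h\ge3$. Assume $\mathcal P(h-1,0)$ and, if $g<h$, also $\mathcal P(h,g+1)$. Let factors $1,\dots,g$ be aligned. Take $L=\lfloor2^{\mu p}\rfloor$ of the injections of Lemma 4, where the constant $0<\mu\le\min(\sigma,\sigma')$ is chosen below.

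*Aggregation.* For $z\in\{0,1\}^N$, let $z[j]\in\{0,1\}^p$ be the bits selected by $\iota_j$, and let $z\langle j\rangle\in\{0,1\}^{N-p}$ be the remaining bits.

Divide the inputs into $M'=\lceil M/(L2^{N-p})\rceil$ batches, padding with zeros. Index the inputs of a batch by $[L]\times\{0,1\}^{N-p}$, and put

$$Y_{i,j}(z)=y_i^{(j,\,z\langle j\rangle)}\big(\pi_i(z[j])\big).$$

This depends on $z$ only through the map $\pi_{i,j}(z)=(\pi_i(z[j]),z\langle j\rangle)$, which takes at most $2^{N-\sigma p}$ values. The sum required for the batch is

$$\sum_{j=1}^L\sum_z\prod_iY_{i,j}(z)=\sum_z\prod_i\Big(\sum_{j=1}^LY_{i,j}(z)\Big)-\sum_{\substack{j_1,\dots,j_h\\\text{not all equal}}}\ \sum_z\prod_iY_{i,j_i}(z).\tag{7}$$

For each $i$, the vector $\sum_jY_{i,j}$ is a fixed linear function of at most $L2^{N-\sigma p}\le2^N$ input values. Apply Fact 1 across the batches, with $\tau=\mu/(2S)$. The first term on the right of (7) then costs

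$$O\big(M'2^{N+\mu p/2}+2^{O(p)}\big).\tag{8}$$

Each cross term is the value of a pattern of dimension $N$, and this pattern is the same for all batches. Put $\sigma''=\min(\sigma/4,\sigma')/S$. There are two cases.

*Case 1: $j_i\ne j_{i'}$ for some $i,i'\le g$.* By Lemma 4(2), $Y_{i,j_i}$ and $Y_{i',j_{i'}}$ both ignore a common set of at least $\sigma'p$ coordinates. Tabulate their product, using at most $2^{N-\sigma'p}$ multiplications per batch, and treat it as one factor. The result is a $\sigma''$-redundant pattern of arity $h-1$, to which $\mathcal P(h-1,0)$ applies.

*Case 2: factors $1,\dots,g$ all have the same index $j_0$.* If $g=0$, take $j_0=j_1$. Some factor $i>g$ has index $j=j_i\ne j_0$. In particular, $g<h$.

Let $O=\iota_j([p])\cap\iota_{j_0}([p])$ and $Q=\iota_j([p])\setminus O$. By Lemma 4(1), $|Q|\ge(1-\sigma/2)p$. For each fixed $z_O$, the function $z_Q\mapsto\pi_i(z[j])$ thus takes at most $2^{|Q|-\sigma p/2}$ values.

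Sort the strings $z_Q$ by this value, and replace each string by its rank, written in binary. This relabels $\{0,1\}^N$ bijectively. It changes only the bits in $Q$ and reads only the bits in $O\cup Q$.

Cut each sorted list into consecutive runs of length $2^{\lceil\sigma p/4\rceil}$. At most $2^{|Q|-\sigma p/2}$ runs contain more than one value. Modify $\pi_{i,j}$ so that, on each run, it takes its value at the start of the run. This affects at most a $2^{1-\sigma p/4}$ fraction of the cube, and we correct for the affected points by direct evaluation. The modified factor has no larger an image, and it ignores the last $\lceil\sigma p/4\rceil$ bits of the rank.

Each factor $i'\le g$ still ignores the coordinates $\iota_{j_0}(D_{i'})\setminus O$, because the relabeling neither reads nor changes them. There are at least $\sigma p/2$ such coordinates. We have therefore obtained a $\sigma''$-redundant pattern with $g+1$ factors that are $\sigma''$-aligned, and $\mathcal P(h,g+1)$ applies.

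*Choice of $L$.* In both cases, one cross term costs $O(M'2^{N-\delta'p}+2^{C'p})$ over all batches. The constants $\delta'>0$ and $C'$ depend only on $h$, $g$ and $\sigma$, and not on $\mu$.

Set $\mu=\min(\sigma,\sigma',\delta'/h)$. There are fewer than $L^h\le2^{\delta'p}$ cross terms, so their total cost is also bounded by (8). Substituting the value of $M'$ gives $O(M2^{(1-\mu/2)p}+2^{O(p)})$. ∎

### 3.5 Complexity Analysis

**Theorem 1.** *For every integer $h\ge2$ and every $\varepsilon>0$ there are $\delta>0$ and $C$ with the following property. Suppose that either*

1. *$h\le3$ and $F\ge n^\varepsilon$, or*
2. *$F\ge n^C$.*

*Then, on every weighted hypergraph of arity $h$ with $n$ nodes and $m$ edges, and for all feature matrices, the propagation $P$ and all edge scores can be computed exactly with*

$$O\big((m^{1-\delta}+n^{1+\varepsilon})F\big)$$

*arithmetic operations. For integer inputs of absolute value $n^{O(1)}$ and $F\le n^{O(1)}$, there is a deterministic word-RAM algorithm with this running time up to logarithmic factors, including all preprocessing.*

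*Proof.* We may assume that $\varepsilon\le1$ and that $n$ is large. By Fact 2, it suffices to compute $\Psi$.

For $h=3$, case 1 follows from Lemma 3, since $m\le n^3$ gives $mn^{-\delta}\le m^{1-\delta/3}$. For $h=2$, append node $1$ to each edge and let $X_3$ be the all-ones matrix.

In case 2, use direct evaluation if $m\le n^{1+\varepsilon}$. Otherwise, pad the edge list with zero-weight edges to a power of two $m'<2m$, and split the features into blocks of size $m'$.

The contribution of one block to (1) is the value of a pattern of arity $h+1$ on the pairs $(e,f)$. Its maps are $(e,f)\mapsto(e_i,f)$ for $i\le h$, and $(e,f)\mapsto e$ for the weights. Its dimension satisfies $2^p=(m')^2\le n^{3h}$, and each map takes at most $nm'\le2^pn^{-\varepsilon}$ values. The pattern is therefore $\varepsilon/(3h)$-redundant.

Lemma 5 with $M=\lceil F/m'\rceil$ gives $O(Fm^{1-\delta}+n^{O(1)})$ operations for some $\delta>0$. The second term is absorbed when $C$ is large enough.

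It remains to account for the word RAM. The constructions above specify the circuits through table addresses, sorting and fixed recursive algorithms. They can be carried out within the stated bounds up to logarithmic factors. Replacing each element of $\mathbb Q(\zeta)$ by its rational coordinates increases the size by a constant factor.

All denominators have their prime factors in a fixed finite set. It consists of $2$ and the primes occurring in the finitely many base algorithms taken from Fact 1. Choose a prime outside this set, and evaluate the circuit modulo a power of it that exceeds twice the largest possible absolute output. This modulus has $O(\log n)$ bits and determines every output exactly. ∎

## 4 Applications

Throughout this section, write $\mathcal T=(m^{1-\delta}+n^{1+\varepsilon})F$, with $\delta$ as in Theorem 1, and assume $F\le n^{O(1)}$.

### 4.1 Feature PageRank

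Let $A$ be the adjacency matrix of a directed graph with self-loops, and let $D$ be the diagonal matrix of its column sums. The precomputation of [1] approximates

$$\Pi X=\sum_{l\ge0}\alpha(1-\alpha)^l(AD^{-1})^lX.$$

Its other degree normalizations differ from this by diagonal scalings.

**Corollary 1.** *Let the $F\ge n^\varepsilon$ columns of $X$ be probability vectors, let $\alpha,\lambda\in(0,1)$, and let all numbers have $O(\log n)$ bits. Then every column of $\Pi X$ can be computed to $\ell_1$ error $\lambda$, deterministically, in total time $\tilde O(\mathcal T/\alpha)$.*

*Proof.* Truncating the series after $L=\lceil\alpha^{-1}\ln(2/\lambda)\rceil$ steps loses at most $\lambda/2$ per column. In each step, apply $D^{-1}$, round to a dyadic grid of spacing at most $\lambda/(4mL)$, and multiply by $A$ using Theorem 1.

Each step adds $\ell_1$ error at most $\lambda/(4L)$ per column, and $AD^{-1}$ does not increase earlier errors. The weights of the series sum to at most one. Accumulating it with $O(\log n)$ bits adds at most another $\lambda/4$. ∎

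For constant $\alpha$, the time per feature is thus polynomially sub-linear in $m$ at every inverse-polynomial precision, on every graph with $m\ge n^{1+2\varepsilon}$.

### 4.2 Relational Messages and Sparse Tensors

For $h=3$, row $u$ of $P$ is

$$\sum_{(u,v,w)\in E}a_{uvw}\,X_2(v,\cdot)\odot X_3(w,\cdot),$$

where $\odot$ is the entrywise product. If $w$ names a relation, this is relational aggregation with multiplicative composition [19]. If $a$ is viewed as a sparse tensor, it is the matricized tensor times Khatri–Rao product used in rank-$F$ CP decomposition [18]. Theorem 1 gives the following directly.

**Corollary 2.** *For every $n\times n\times n$ tensor with $m$ nonzero entries and every $F\ge n^\varepsilon$, this product takes $O(\mathcal T)$ operations. So does evaluating any $m$ prescribed entries of a tensor given by a rank-$F$ CP decomposition.*

### 4.3 Polynomial Systems and Arbitrary Local Rules

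**Corollary 3.** *Any $n$ polynomials of constant degree in $n$ variables, with $m$ monomials in total, can be evaluated at $F\ge n^C$ arbitrary points in $O(\mathcal T)$ operations. For quadratic polynomials, $F\ge n^\varepsilon$ suffices.*

*Proof.* Homogenize with an extra variable equal to one. Each monomial becomes an edge whose first endpoint names its polynomial, and each point becomes a feature. ∎

**Corollary 4.** *Let the entries of $X$ lie in a fixed finite alphabet $\Sigma$, and let each edge carry an arbitrary message function $\psi_e:\Sigma^h\to\mathbb Z$. Under either condition of Theorem 1, all the aggregates*

$$\sum_{e:\,e_1=u}\psi_e\big(X(e_1,f),\dots,X(e_h,f)\big)$$

*can be computed in $O(\mathcal T)$ operations.*

*Proof.* For each $s\in\Sigma^h$, propagate the indicator matrices $X_i=\mathbf 1[X=s_i]$ with weights $a_e=\psi_e(s)$. Multiply the result entrywise by $\mathbf 1[X=s_1]$, and add over the constantly many $s$. ∎

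Finally, cut the vertex classes of a hyperclique instance into blocks whose size is a small power of the number of vertices. This yields polynomially many evaluations of one redundant pattern. Lemma 5 therefore recovers the qualitative conclusion of [6, 7, 8], with a weaker exponent.

## 5 Conclusion

We have shown that features can share work on every hypergraph of constant arity and polynomial average degree, with no error and no similarity assumption. For linear and quadratic messages, any polynomial number of features suffices.

For arity four and above, we prove the result only for $F\ge n^C$. The analogue of (6) then contains terms with three residues, to which Fact 1 does not apply. Whether $n^\varepsilon$ features suffice at every arity remains open, as does a comparable saving on graphs of bounded degree.
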